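# A Short Proof of Posterior Consistency for Bayesian Multi-task Variable Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the selection consistency theorem of Li and Zhou (2024) for the multi-task spike-and-slab model. The main observation is that the Bayes factor between two models differing in $d$ covariates depends on the noise only through a projection of rank at most $d$. The triangle inequality then handles overfitted and underfitted models at once, and one fractional moment controls the sum over all models. We obtain the original conclusion at the original detection thresholds, with explicit constants and without the sparse projection condition or the sample size condition. The original statement omits three hypotheses that its proof uses. We state them, and show by counterexamples that the theorem is false if any one of them is dropped.

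## 1 Introduction

In multi-task variable selection, one observes $K$ related regression data sets and selects covariates for all of them jointly. Li and Zhou (2024) introduced a spike-and-slab model for this problem, called muSSVS, in which a covariate may be activated in any subset of the data sets. Their main theorem says that, with high probability, the true model has posterior probability $1-O(p^{-1})$, where $p$ is the number of covariates. The signal size required of a covariate decreases with the number of data sets that share it.

The only proof of this theorem known to us is the original one, which follows the single-task analysis of Yang et al. (2016). It replaces ridge residuals by least squares residuals and bounds the resulting error by chi-square concentration. It controls the noise uniformly over nested models by block matrix inversion and Gaussian concentration. It then treats overfitted models, reaches underfitted models through an intermediate model, and handles the prior by induction.

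We use none of these steps. One lemma bounds the prior odds by a product over data sets, and a second compares an arbitrary model directly with the true one. The only probabilistic tools are the moment generating function of a central chi-square variable, Markov's inequality and a union bound over the $K$ data sets.

Several ingredients have precedents. Summing expectations model by model is the approach of Martin et al. (2017) and Rossell (2022), both of whom treat overfitted and underfitted models separately. Taking a fractional power of a sum of likelihood ratios goes back at least to Gallager (1965). The closest use we know is by Lee et al. (2026), who sum fractional moments of posterior weight ratios over false additions and omissions in a sparse recovery problem. Working with the marginal covariance of the response is also standard (Narisetty and He, 2014; Atchadé, 2021), and our determinant bound is that of Li and Zhou (2024, Lemma 1), reproved in two lines. For multiple data sets, Lee and Cao (2022) prove selection consistency for a fractional posterior under a different prior. Our contribution is the projection argument of Lemma 2 and its combination with the prior bound of Lemma 1.

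One qualification is necessary. Read literally, the theorem of Li and Zhou (2024) is false, because its proof relies on three properties that do not follow from the listed conditions. We collect them in Condition (6) and add no other assumption.

Section 2 describes the model and states the theorem. Section 3 gives the counterexamples, and Section 4 contains a short discussion. The complete proof is in Appendix A.

## 2 Bayesian Multi-task Variable Selection

### 2.1 Model, prior and posterior distributions

Write $[p]=\{1,\dots,p\}$, and let $\|\cdot\|$ be the Euclidean norm. For $S\subseteq[p]$, $X_S$ and $\beta_S$ denote the corresponding columns of $X$ and entries of $\beta$. The number $K$ of data sets is fixed, and
$$
y^{(k)}=X^{(k)}\beta^{(k)}+e^{(k)},\qquad e^{(k)}\sim\mathcal N_n(0,\sigma^2I),\qquad k\in[K], \tag{2.1}
$$
where $X^{(k)}\in\mathbb R^{n\times p}$ is deterministic and $\sigma^2$ is known.

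A model is a vector $\gamma=(\gamma_1,\dots,\gamma_p)$, where $\gamma_j\subseteq[K]$ lists the data sets in which covariate $j$ is activated. Put
$$
S_k(\gamma)=\{j:k\in\gamma_j\},\qquad |\gamma|=|\{j:\gamma_j\ne\emptyset\}|.
$$
Given $\gamma$, the coefficients are independent a priori, with $\beta_j^{(k)}\sim\mathcal N(0,\tau)$ if $k\in\gamma_j$ and $\beta_j^{(k)}=0$ otherwise. The prior on models is
$$
\Pi(\gamma)\propto \mathbf 1_{\{|\gamma|\le L\}}\,f(|\gamma|,L)\prod_{j=1}^p p^{-\omega_{|\gamma_j|}},\qquad \omega_0=0, \tag{2.2}
$$
where $L$ is a positive integer and $f$ is a positive function. We write $\Pi(\cdot\mid\mathbf y)$ for the posterior given $\mathbf y=(y^{(k)})_{k\in[K]}$.

### 2.2 Posterior Consistency for Multi-task Spike-and-slab Variable Selection

Let $\beta^{(k)*}$ be the true coefficient vectors, and let $C_{\beta,1},\dots,C_{\beta,K}$ be the thresholds in Condition (5) below. Let $m_j^*$ be the largest $m\in[K]$ for which the set $\{k:(\beta_j^{(k)*})^2\ge C_{\beta,m}\}$ has exactly $m$ elements, and let $\gamma_j^*$ be that set. If there is no such $m$, put $m_j^*=0$ and $\gamma_j^*=\emptyset$. Write $S_k^*=S_k(\gamma^*)$ and $\tilde\tau=\tau/\sigma^2$.

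Conditions (1) to (5) are those of Li and Zhou (2024), with the same numbering and constants. They are imposed for all $k,m\in[K]$, and $C\ge1$ is a universal constant.

**(1)** For some $B_1\ge1$ and $B_2\ge0$, the true coefficients satisfy

- (1a) $\|X^{(k)}\beta^{(k)*}\|^2\le nB_1\sigma^2\log p$;
- (1b) $\|X^{(k)}_{(S_k^*)^c}\beta^{(k)*}_{(S_k^*)^c}\|^2\le B_2\sigma^2\log p$.

**(2)** For some $\nu\in(0,1]$ and $B_3\ge8/\nu$, the design $X=X^{(k)}$ satisfies

- (2a) $\|X_j\|^2=n$ for all $j$;
- (2b) $\lambda_{\min}(X_S^{\mathrm T}X_S)\ge n\nu$ whenever $|S|\le L$;
- (2c) $\mathbb E\max_{|S|\le L,\,j\notin S}|Z^{\mathrm T}(I-\Psi_S)X_j|\le\frac12\sqrt{nB_3\nu\log p}$, where $Z\sim\mathcal N_n(0,I)$ and $\Psi_S$ is the projection onto the column space of $X_S$.

**(3)** For some $\eta>0$ and $\tilde\eta\in(0,1)$, the prior satisfies

- (3a) $1+n\tilde\tau\le Cp^{2\eta}$;
- (3b) $L\le Cp^{\tilde\eta}$;
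- (3c) $\omega_m/m$ is strictly decreasing in $m$ and exceeds $\kappa_0=\frac32\bigl(\frac{B_1}{\nu\tilde\tau}+B_2+B_3\bigr)+\tilde\eta+2$;
- (3d) $1\le f(s+1,L)/f(s,L)\le L$ for all integers $s\ge0$.

**(4)** The sample size satisfies $\max\{1,|S_k^*|\}\le n/(25\log p)$.

**(5)** The thresholds are
$$
C_{\beta,m}=\Bigl\{8\Bigl(\frac{\omega_m}{m}+2+\eta\Bigr)+\frac{12B_1}{\nu\tilde\tau}\Bigr\}\frac{\sigma^2\log p}{n\nu}.
$$

Set
$$
B=\frac{B_1}{\nu\tilde\tau}+B_2,\qquad \kappa=\frac32B+\tilde\eta+14 .
$$
Since $B_3\ge8$, we have $\omega_m/m>\kappa_0\ge\kappa$. The last condition records what the original proof uses without stating it.

**(6)** The true model satisfies

- (6a) $|\gamma^*|\le L$;
- (6b) the eigenvalue bound in (2b) also holds for the sets $S\cup S_k^*$ with $|S|\le L$;
- (6c) $\omega_m-\omega_{m_j^*}\ge\kappa\,(m-m_j^*)$ whenever $1\le m_j^*<m\le K$.

All three enter in Appendix A.3 of Li and Zhou (2024). That argument divides by $\Pi(\gamma^*\mid\mathbf y)$, which requires (6a). For underfitted models it applies the eigenvalue bound to $S_k(\gamma)\cup S_k^*$, which is (6b). For overfitted models it uses
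$$
\sum_m\omega_m\{a_m(\gamma)-a_m(\gamma^*)\}\ \ge\ \kappa_0\sum_m m\{a_m(\gamma)-a_m(\gamma^*)\},
$$
where $a_m(\gamma)=|\{j:|\gamma_j|=m\}|$. This does not follow from (3c), since the differences in braces can be negative. For a model that enlarges a single nonempty $\gamma_j^*$, it is (6c) with $\kappa_0$ in place of $\kappa$, and so it implies (6c).

**Theorem 1.** *Let the data follow (2.1) with coefficients $\beta^{(k)*}$, and assume Conditions (1) to (6). Then*
$$
\mathbb P\Bigl\{\Pi(\gamma^*\mid\mathbf y)\ge1-Kp^{-1}\Bigr\}\ \ge\ 1-8KCp^{-1}.
$$
*Condition (4) may be omitted, and so may (2c) provided that $B_3\ge8$.*

*Proof.* See Appendix A. ∎

This is the conclusion of Li and Zhou (2024, Theorem 1) with $c_1=K$, $c_2=8KC$ and $c_3=1$.

*Remark 1.* Condition (6c) is vacuous when the sets $S_k^*$ coincide, and in particular when $K=1$. Conditions (6a) and (6b) can be dropped when $L\ge(2\omega_1+2\eta+1)|\gamma^*|$, at the price of taking $c_3=11/13$. We verify this at the end of Appendix A.

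## 3 Counterexamples to Consistency without Condition (6)

In each example below, Conditions (1) to (5) and two parts of Condition (6) hold for all large $p$, yet $\Pi(\gamma^*\mid\mathbf y)$ does not tend to one. Throughout, $n=p$, $\sigma^2=\tau=L=1$, $f\equiv1$, and
$$
\nu=B_1=1,\qquad B_2=4,\qquad B_3=16,\qquad \eta=\tilde\eta=\tfrac12,\qquad C=2 .
$$
Thus $\kappa_0=34$. We take $\omega_1=70$ and, if $K=2$, $\omega_2=71$. Then Conditions (3) and (4) hold, and (5) gives $C_{\beta,1}=592(\log p)/p$ and $C_{\beta,2}=316(\log p)/p$.

Let $u_1,\dots,u_p$ be the standard basis of $\mathbb R^p$. Every design column will have the form $\sqrt p\,u_i$, so (2a) and (2b) hold. Moreover, $(I-\Psi_S)X_j\in\{0,X_j\}$, so (2c) follows from
$$
\mathbb E\max_i|Z_i|\le\sqrt{2\log(2p)}\le2\sqrt{\log p}.
$$
Condition (1) is immediate in each case.

**Example 1: (6c) fails.** Let $K=2$, $X^{(1)}=X^{(2)}=\sqrt p\,I$, $\beta^{(1)*}=u_1$ and $\beta^{(2)*}=2\sqrt{(\log p)/p}\;u_1$. Then $\gamma_1^*=\{1\}$ and all other $\gamma_j^*$ are empty. Let $\gamma'$ be obtained by changing $\gamma_1^*$ to $\{1,2\}$. Then
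$$
\frac{\Pi(\gamma'\mid\mathbf y)}{\Pi(\gamma^*\mid\mathbf y)}
=\frac{p^{\omega_1-\omega_2}}{\sqrt{1+p}}\exp\Bigl\{\frac{p}{2(1+p)}\bigl(2\sqrt{\log p}+e_1^{(2)}\bigr)^2\Bigr\}
=p^{1/2+o_{\mathbb P}(1)} .
$$
Hence $\Pi(\gamma^*\mid\mathbf y)\to0$ in probability. The same calculation applies for any $L\le\sqrt p$.

**Example 2: (6b) fails.** Let $K=1$, $X=\sqrt p\,(u_1,u_1,u_3,\dots,u_p)$ and $\beta^*=u_1$. Selecting only the second covariate has the same posterior probability as selecting only the first. Hence $\Pi(\gamma^*\mid\mathbf y)\le1/2$.

**Example 3: (6a) fails.** Let $K=1$, $X=\sqrt p\,I$ and $\beta^*=u_1+u_2$. Then $|\gamma^*|=2>L$, so $\Pi(\gamma^*\mid\mathbf y)=0$.

## 4 Concluding Remarks

A model that makes $d$ selection errors can exploit only $d$ dimensions of the noise, while each error costs it a fixed power of $p$. This accounts for the consistency of muSSVS, and it explains why the sparse projection condition is unnecessary.

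Example 1 also bears on the choice of prior. A large average cost $\omega_m/m$ does not stop an influential covariate from being activated in further data sets; that depends on the increments of $\omega_m$. We have not optimized the constant $\kappa$ in (6c), and it would be interesting to find the sharp requirement.

## References

Atchadé, Y. F. (2021). Approximate spectral gaps for Markov chain mixing times in high dimensions. *SIAM Journal on Mathematics of Data Science* 3, 854–872.

Gallager, R. G. (1965). A simple derivation of the coding theorem and some applications. *IEEE Transactions on Information Theory* 11, 3–18.

Lee, I., Xu, X. and Chi, Y. (2026). Diffusion models are provably efficient priors for sparse recovery. arXiv:2611.24602.

Lee, K. and Cao, X. (2022). Bayesian joint inference for multiple directed acyclic graphs. *Journal of Multivariate Analysis* 191. arXiv:2008.06190.

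Li, G. and Zhou, Q. (2024). Bayesian multi-task variable selection with an application to differential DAG analysis. *Journal of Computational and Graphical Statistics*, doi:10.1080/10618600.2023.2252023. Our comments refer to the August 2023 version of arXiv:2206.14303.

Martin, R., Mess, R. and Walker, S. G. (2017). Empirical Bayes posterior concentration in sparse high-dimensional linear models. *Bernoulli* 23, 1822–1847.

Narisetty, N. N. and He, X. (2014). Bayesian variable selection with shrinking and diffusing priors. *Annals of Statistics* 42, 789–817.

Rossell, D. (2022). Concentration of posterior model probabilities and normalized $L_0$ criteria. *Bayesian Analysis* 17, 565–591.

Yang, Y., Wainwright, M. J. and Jordan, M. I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. *Annals of Statistics* 44, 2497–2532.

## Appendix A. Proof of Posterior Consistency for Bayesian Multi-task Variable Selection

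Dividing the responses and coefficients by $\sigma$, we may assume that $\sigma=1$ and $\tau=\tilde\tau$. When a single data set is under discussion, we drop the index $k$ and write $T=S_k^*$, $\beta=\beta^{(k)*}$ and $\mu=X\beta$, so that $y=\mu+e$.

Put $\lambda_j=\omega_{m_j^*}/m_j^*$ if $m_j^*\ge1$, and $\lambda_j=\kappa$ otherwise. By (3c), $\lambda_j\ge\kappa$ for all $j$.

### A.1 Posterior Calculation

For $S\subseteq[p]$, let $\Sigma_S=I+\tau X_SX_S^{\mathrm T}$, and define a norm by $\|v\|_S^2=v^{\mathrm T}\Sigma_S^{-1}v$. Under a model with $S_k(\gamma)=S$, the marginal distribution of $y^{(k)}$ is $\mathcal N_n(0,\Sigma_S)$. Therefore
$$
\Pi(\gamma\mid\mathbf y)\propto\Pi(\gamma)\prod_{k=1}^Kg_k(S_k(\gamma)),\qquad g(S)=(\det\Sigma_S)^{-1/2}\exp\bigl(-\tfrac12\|y\|_S^2\bigr). \tag{A.1}
$$
We will use the ridge regression identity
$$
\|v\|_S^2=\min_b\bigl\{\|v-X_Sb\|^2+\|b\|^2/\tau\bigr\}\le\|v\|^2 . \tag{A.2}
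$$
To check it, let $u=\Sigma_S^{-1}v$ and $b=\tau X_S^{\mathrm T}u$. Then $v-X_Sb=u$, so the convex objective has zero gradient at $b$, and its value there is $u^{\mathrm T}\Sigma_Su=\|v\|_S^2$.

### A.2 Preliminaries for the Proof of Posterior Consistency

The first lemma separates the data sets.

**Lemma 1.** *For every model $\gamma$ with $|\gamma|\le L$,*
$$
\frac{\Pi(\gamma)}{\Pi(\gamma^*)}\le\prod_{k=1}^Kq_k(S_k(\gamma)),\qquad\text{where}\quad q_k(S)=\prod_{j\in S\setminus S_k^*}\bigl(Lp^{-\kappa}\bigr)\prod_{j\in S_k^*\setminus S}p^{\lambda_j}.
$$

*Proof.* By (6a), $\Pi(\gamma^*)>0$. Fix $j$, and let $m=m_j^*$, $a=|\gamma_j\setminus\gamma_j^*|$ and $b=|\gamma_j^*\setminus\gamma_j|$, so that $|\gamma_j|=m+a-b$.

If $a\ge b$, then $\omega_m-\omega_{m+a-b}\le(b-a)\kappa$, by (6c) when $m\ge1$ and by (3c) when $m=0$. If $a<b$, then $\omega_m-\omega_{m+a-b}\le(b-a)\lambda_j$, because $\omega_i\ge i\lambda_j$ for $0\le i\le m$ by (3c). Since $\lambda_j\ge\kappa$, both cases give
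$$
\omega_{|\gamma_j^*|}-\omega_{|\gamma_j|}\le b\lambda_j-a\kappa .
$$
Next, $|\gamma|-|\gamma^*|\le\sum_j|\gamma_j\setminus\gamma_j^*|$, so (3d) gives
$$
f(|\gamma|,L)/f(|\gamma^*|,L)\le\prod_jL^{|\gamma_j\setminus\gamma_j^*|}.
$$
Substitute these bounds into (2.2) and group the factors by data set. ∎

The second lemma bounds every Bayes factor, whether or not $S$ contains $T$.

**Lemma 2.** *Let $|S|\le L$, $d=|S\triangle T|$ and $\Delta=8\sum_{j\in T\setminus S}(\lambda_j+\eta)\log p$. There is a central chi-square variable $V$ with at most $d$ degrees of freedom such that*
$$
\frac{g(S)}{g(T)}\le(1+n\tau)^{|T\setminus S|/2}\,p^{3B/2}\exp\bigl(3V-\Delta/4\bigr).
$$

*Proof.* Adding an index $j$ to a set $A$ multiplies $\det\Sigma_A$ by $1+\tau\|X_j\|_A^2$, which lies in $[1,1+n\tau]$ by (A.2) and (2a). Hence
$$
\det\Sigma_T\le\det\Sigma_{S\cup T}\le(1+n\tau)^{|T\setminus S|}\det\Sigma_S .
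$$

It remains to bound the exponent. The symmetric matrix
$$
H=\Sigma_T^{-1}-\Sigma_S^{-1}=\Sigma_T^{-1}(\Sigma_S-\Sigma_T)\Sigma_S^{-1}
$$
has rank at most $d$, because $\Sigma_S-\Sigma_T$ is a sum of $d$ terms $\pm\tau X_jX_j^{\mathrm T}$. Let $\xi$ be the orthogonal projection of $e$ onto the range of $H$. Since $H$ is deterministic, $V=\|\xi\|^2$ has the stated distribution. Since $H(e-\xi)=0$,
$$
\|y\|_T^2-\|y\|_S^2=y^{\mathrm T}Hy=\|\mu+\xi\|_T^2-\|\mu+\xi\|_S^2 . \tag{A.3}
$$
We bound the two norms on the right in terms of $W=\sqrt{B\log p}+\|\xi\|$.

Let $X_Tb$ be the orthogonal projection of $\mu$ onto the column space of $X_T$. Then $\|\mu-X_Tb\|^2\le B_2\log p$ by (1b), and $n\nu\|b\|^2\le\|\mu\|^2\le nB_1\log p$ by (2b) and (1a). So (A.2) gives $\|\mu\|_T^2\le B\log p$, and the triangle inequality gives
$$
\|\mu+\xi\|_T\le W .
$$

For any $b$, the vector $X_T\beta_T-X_Sb$ is a linear combination of the columns in $S\cup T$ whose coefficients on $T\setminus S$ are those of $\beta$. So (A.2), (6b) and (5) give
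$$
\|X_T\beta_T\|_S^2\ge n\nu\|\beta_{T\setminus S}\|^2\ge\Delta . \tag{A.4}
$$
As $X_T\beta_T=(\mu+\xi)-X_{T^c}\beta_{T^c}-\xi$, the triangle inequality and (1b) yield $\sqrt\Delta\le\|\mu+\xi\|_S+W$. Thus
$$
\|\mu+\xi\|_S^2\ge\Delta/2-W^2 .
$$

Inserting both bounds into (A.3) and using $(s+t)^2\le\frac32s^2+3t^2$, we obtain
$$
\tfrac12\bigl(\|y\|_T^2-\|y\|_S^2\bigr)\le W^2-\Delta/4\le\tfrac32B\log p+3V-\Delta/4 ,
$$
which proves the lemma. ∎

### A.3 Proof of Posterior Consistency

*Proof of Theorem 1.* We may assume $p\ge8C$, since the claim is otherwise trivial. Define
$$
Q_k(S)=q_k(S)\frac{g_k(S)}{g_k(S_k^*)},\qquad R_k=\sum_{|S|\le L,\ S\ne S_k^*}Q_k(S).
$$
A model $\gamma$ is determined by the sets $S_k(\gamma)$, each of size at most $|\gamma|$, and $Q_k(S_k^*)=1$. Hence (A.1) and Lemma 1 give
$$
\frac1{\Pi(\gamma^*\mid\mathbf y)}\le\prod_{k=1}^K(1+R_k). \tag{A.5}
$$

Fix $k$ and a set $S\ne T$ with $|S|\le L$. Since $d=|S\triangle T|\ge1$, we may replace $p^{3B/2}$ in Lemma 2 by $p^{3Bd/2}$. By (3a), (3b) and $\lambda_j\ge\kappa=\frac32B+\tilde\eta+14$,
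$$
Q(S)\le e^{3V}\prod_{j\in S\setminus T}\bigl(Cp^{3B/2+\tilde\eta-\kappa}\bigr)\prod_{j\in T\setminus S}\bigl(Cp^{3B/2-\lambda_j-\eta}\bigr)\le e^{3V}\bigl(Cp^{-14}\bigr)^d . \tag{A.6}
$$
Take $\theta=2/13$, so that $14\theta=2+\theta$. The chi-square moment generating function gives $\mathbb Ee^{3\theta V}\le(1-6\theta)^{-d/2}=13^{d/2}\le4^d$. Therefore
$$
\mathbb E\,Q(S)^\theta\le\bigl(4Cp^{-2-\theta}\bigr)^d .
$$
There are $\binom pd$ sets $S\subseteq[p]$ with $|S\triangle T|=d$, and $x\mapsto x^\theta$ is subadditive on $[0,\infty)$. It follows that
$$
\mathbb E\,R_k^\theta\le\bigl(1+4Cp^{-2-\theta}\bigr)^p-1\le\exp\bigl(4Cp^{-1-\theta}\bigr)-1\le8Cp^{-1-\theta},
$$
where the last step uses $e^x-1\le2x$ on $[0,1]$. By Markov's inequality, $\mathbb P(R_k>1/p)\le8C/p$.

Thus, with probability at least $1-8KC/p$, every $R_k$ is at most $1/p$. On this event, (A.5) gives
$$
\Pi(\gamma^*\mid\mathbf y)\ge(1+1/p)^{-K}\ge1-K/p ,
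$$
as claimed. ∎

*Proof of Remark 1.* The assumed bound on $L$ implies (6a). Condition (6b) was used only in (A.4), and it follows from (2b) when $|S\cup T|\le L$. If $|S\cup T|>L$, apply the proof of Lemma 2 with $0$ in place of $\Delta$, for which (6b) is not needed. In this case $d>L-|T|\ge2(\omega_1+\eta)|T|$. Since $\lambda_j\le\omega_1$, the factor lost is $e^{\Delta/4}\le p^d$.

Hence (A.6) holds for all $S\neq T$ with $|S|\le L$, with $13$ in place of $14$. The same calculation gives $\mathbb E R_k^\theta\le8C/p$ and $\mathbb P(R_k>1/p)\le8Cp^{-11/13}$. ∎
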